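# Wide Mean-Field Bayesian Neural Networks Inherit the Prior's Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field variational inference is a standard way to train Bayesian neural networks, but it can fail completely at large width. Coker et al. (2022) proved that, for odd activations and a Gaussian likelihood, the optimal variational predictive converges to the prior predictive. Their proof tracks moments of the variational distribution through every layer. We give a short, self-contained proof in which the hidden layers are only ever analyzed under the prior. Given the hidden layers, the output is Gaussian, and its mean and covariance are weighted averages over neurons. These averages obey a law of large numbers under the prior, and a bounded Kullback–Leibler divergence preserves it. The argument recovers the full theorem, including the output bias and activations with a constant offset. It also proves the conjectured extension to other likelihoods and identifies the limit for non-odd activations such as ReLU.

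## 1 INTRODUCTION

Bayesian neural networks (BNNs) express uncertainty through a distribution over their weights. As the width grows, the prior over functions approaches a Gaussian process, the NNGP (Neal, 1996; Lee et al., 2018; Matthews et al., 2018), and the exact posterior approaches the NNGP posterior (Hron et al., 2020). In practice the posterior has to be approximated, often by mean-field variational inference (MFVI).

Coker et al. (2022) showed that this approximation has a very different limit. For a Gaussian likelihood and an odd, Lipschitz activation, the optimal MFVI predictive tends to the NNGP *prior*, at every depth and for every dataset. They begin with the easy observation that the Kullback–Leibler (KL) divergence from the optimum to the prior stays bounded. Most of their work then goes into estimates on the predictive mean and variance, from which they deduce that this divergence tends to zero.

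In this paper, we show that boundedness is already enough. An event whose prior probability vanishes also has vanishing probability under any distribution at bounded divergence from the prior. This does not transfer the limit law of the output, which is random. It does transfer the limits of the output's *conditional mean and covariance* given the hidden layers, which are deterministic. These two quantities determine the limit law.

Section 4 gives the complete proof. Section 5 adds the output bias and removes the oddness assumption, by reducing the variational problem to a minimization over three scalars. We use only textbook probability, and we do not even assume the NNGP limit of the prior.

## 2 RELATED WORK

**Reversion of MFVI to the Prior.** Coker et al. (2021) treated the predictive mean of networks with one hidden layer and the erf activation. Coker et al. (2022) proved the theorem studied here, and theirs is the only earlier proof we know in that generality. We keep one step from these papers, namely bounding the KL divergence by comparing the optimum with the prior. Zhang and Randrianarisoa (2026) give a separate proof for shallow linear networks with whitened inputs, using the stationarity equations, and go on to study tempering.

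**Wide Limits under the Prior.** Conditioning on the previous layer is a familiar route to the NNGP (Lee et al., 2018). Hanin (2021) combines it with a law of large numbers for averages over neurons. Our Lemma 4 is a weighted variant of his Lemma 2.4, and our use of conditional characteristic functions follows his. Hron et al. (2020) pass from the prior to the exact posterior by a change of measure. They use that the posterior density is a bounded continuous function of the outputs, which a variational density need not be.

**Transfer under Bounded KL Divergence.** Inequality (6) below is a classical entropy inequality (see, e.g., Kipnis and Landim, 1999, Appendix 1). Nguyen et al. (2026) use bounded divergence to transfer consistency from exact posteriors to variational ones. Our contribution is to apply this principle to the conditional moments of a wide network.

## 3 BACKGROUND

Fix a dataset $(x_n,y_n)_{n=1}^N$, a depth $L\ge1$, input and output dimensions $D_{\rm i},D_{\rm o}$, and a Lipschitz activation $\phi$. The words "bounded" and "converges" refer to the width $M\to\infty$, which we usually omit from the notation. We write $\Rightarrow$ for convergence of all finite-dimensional distributions.

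**Bayesian Neural Networks.** Put $h_0(x)=x/\sqrt{D_{\rm i}}$ and, for $\ell=1,\dots,L$,

$$
z_\ell=W_\ell h_{\ell-1}+b_\ell\in\mathbb R^M,\qquad h_\ell=\phi(z_\ell)/\sqrt M .
$$

The output is $f=\tilde f+b_{L+1}$, where $\tilde f=W_{L+1}h_L$. In a network without an output bias, $f=\tilde f$. Under the prior $P$, all weights and biases are independent $\mathcal N(0,1)$.

Let $G_\ell(x,x')=h_\ell(x)^\top h_\ell(x')$. Each neuron is a linear function of its own Gaussian parameters. Hence, under $P$ and conditionally on layers $1,\dots,\ell-1$,

$$
z_{\ell,1},\dots,z_{\ell,M}\ \text{ are i.i.d. }\ \mathcal{GP}(0,\,1+G_{\ell-1}). \tag{1}
$$

**The NNGP.** Starting from $k_0=G_0$, define recursively

$$
u_\ell\sim\mathcal{GP}(0,\,1+k_{\ell-1}),\qquad k_\ell(x,x')=\mathbb E\big[\phi(u_\ell(x))\,\phi(u_\ell(x'))\big].
$$

The NNGP is the process $g$ with $D_{\rm o}$ independent $\mathcal{GP}(0,k_L)$ coordinates. We also need the *mean feature*

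$$
\lambda(x)=\mathbb E\,\phi(u_L(x)).
$$

If $\phi-\alpha$ is odd for a constant $\alpha$, then $\lambda\equiv\alpha$, because $u_L(x)$ is symmetric. This is our only use of oddness outside the appendix.

**Variational Inference.** A mean-field distribution is a Gaussian $Q=\mathcal N(\mu,\operatorname{diag}(s^2))$ over the parameters, with all $s_i>0$. At each width, $Q^*$ denotes any maximizer over this family of

$$
\operatorname{ELBO}(Q)=\sum_{n=1}^N\mathbb E_Q\log p(y_n\mid f(x_n))-\operatorname{KL}(Q,P).
$$

With $r(v)=v-1-\log v$, the inequality $\log s_i\le s_i-1$ gives

$$
2\operatorname{KL}(Q,P)=\|\mu\|_2^2+\sum_i r(s_i^2)\ \ge\ \|\mu\|_2^2+\|s-\mathbf 1\|_2^2. \tag{2}
$$

## 4 A BOUNDED KL DIVERGENCE IS ENOUGH

We first state the theorem of Coker et al., then two more general facts that imply it, and then prove those facts.

### 4.1 Gaussian Likelihood

**Theorem 1** (*Reversion to the prior*; Coker et al., 2022)**.** Suppose that $\phi$ is odd, the likelihood is homoscedastic Gaussian, and there is no output bias. Then $f\Rightarrow g$ under $Q^*$.

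The version with an output bias and an offset in the activation is Corollary 6 below.

### 4.2 General Likelihoods

The first fact involves neither the data nor oddness.

**Theorem 2** (*Predictive limit under bounded KL*)**.** At each width, let $Q$ be a mean-field distribution, and suppose that $\operatorname{KL}(Q,P)$ is bounded. Put $t_M=M^{-1/2}\,\mathbb E_Q[W_{L+1}]\mathbf 1\in\mathbb R^{D_{\rm o}}$. Then

$$
\tilde f-t_M\lambda\Rightarrow g\quad\text{under }Q.
$$

**Lemma 3** (*The optimum has bounded KL*)**.** Suppose that, for some $C>0$,

$$
-C(1+\|\zeta\|_2^2)\le\log p(y_n\mid \zeta)\le C\qquad\text{for all } n \text{ and all } \zeta\in\mathbb R^{D_{\rm o}}. \tag{3}
$$

Then $\operatorname{KL}(Q^*,P)$ is bounded, with or without an output bias.

Theorem 1 follows immediately, since Gaussian likelihoods satisfy (3) and odd activations have $\lambda=0$. In the same way, for odd $\phi$ we get $\tilde f\Rightarrow g$ under $Q^*$ for every likelihood satisfying (3), including the logistic and Student's $t$. This is Conjecture 5 of Coker et al. (2022).

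### 4.3 Proof

Steps 1–3 prove Theorem 2, and Step 4 proves Lemma 3. Fix a finite set $X$ of inputs. We regard $z_{\ell,j}$ and $u_\ell$ as vectors in $\mathbb R^X$, and $G_\ell$ and $k_\ell$ as matrices.

**Step 1: Averages under the Prior.** Call a deterministic sequence of weight vectors $a\in\mathbb R^M$ *diffuse* if $\|a\|_1$ is bounded and $\|a\|_\infty\to0$.

**Lemma 4** (*Law of large numbers*)**.** Let $a$ be diffuse, and let $\psi:\mathbb R^X\to\mathbb R$ be continuous with at most polynomial growth. For $1\le\ell\le L$,

$$
S:=\sum_{j=1}^M a_j\big(\psi(z_{\ell,j})-\mathbb E\,\psi(u_\ell)\big)\longrightarrow0 \tag{4}
$$

in $P$-probability.

*Proof.* We use induction on $\ell$. First, $G_{\ell-1}\to k_{\ell-1}$ in probability. For $\ell=1$ the two are equal. For $\ell>1$, this is the inductive hypothesis with weights $1/M$ and test functions $u\mapsto\phi(u(x))\phi(u(x'))$.

For a positive semidefinite matrix $G$, let $A(G)$ and $B(G)$ be the mean and variance of $\psi\big((\mathbf 1\mathbf 1^\top+G)^{1/2}\xi\big)$, where $\xi\sim\mathcal N(0,I)$. Both are continuous in $G$, by dominated convergence. By (1), the second moment of $S$ given the earlier layers is

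$$
V=\Big(\sum_ja_j\Big)^2\big(A(G_{\ell-1})-A(k_{\ell-1})\big)^2+\|a\|_2^2\,B(G_{\ell-1}). \tag{5}
$$

Here $\sum_j a_j$ is bounded and $\|a\|_2^2\le\|a\|_1\|a\|_\infty\to0$, so $V\to0$ in probability. The conditional Chebyshev inequality gives $P(|S|>\epsilon)\le\mathbb E_P\min(1,V/\epsilon^2)\to0$. ∎

**Step 2: Changing the Measure.** Consider an event with probability $p$ under $P$ and $q$ under $Q$. Applying the data processing inequality to its indicator, and bounding the binary entropy by $\log2$, gives

$$
\operatorname{KL}(Q,P)\ \ge\ q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ \ge\ q\log\frac1p-\log2. \tag{6}
$$

The left side is bounded, so $p\to0$ forces $q\to0$. Taking the event $\{|S|>\epsilon\}$, we conclude that *(4) also holds in $Q$-probability*.

**Step 3: Conditioning on the Hidden Layers.** Under $Q$, the rows of $W_{L+1}$ are Gaussian and independent of each other and of the hidden layers. Given the hidden layers, the coordinates of $\tilde f$ are therefore independent Gaussian processes. A row with law $\mathcal N(\mu,\operatorname{diag}(s^2))$ gives a coordinate with conditional mean and covariance

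$$
\sum_j\frac{\mu_j}{\sqrt M}\,\phi(z_{L,j}(x))
\qquad\text{and}\qquad
\sum_j\frac{s_j^2}{M}\,\phi(z_{L,j}(x))\,\phi(z_{L,j}(x')).
$$

By (2), $\|\mu\|_2$ and $\|s-\mathbf 1\|_2$ are at most a constant $\delta$. Hence both weight vectors are diffuse:

- The weights $\mu_j/\sqrt M$ have $\ell^1$-norm at most $\delta$ and size at most $\delta/\sqrt M$. Their sum is the corresponding entry of $t_M$.
- The weights $s_j^2/M$ lie in $[0,(1+\delta)^2/M]$. Their sum tends to $1$, because $\big|\|s\|_2-\sqrt M\big|\le\delta$.

By Step 2, each coordinate of $\tilde f-t_M\lambda$ has conditional mean tending to $0$ and conditional covariance tending to $k_L$, in $Q$-probability. So the conditional characteristic function of $\tilde f-t_M\lambda$ on $X$ converges in probability, at each argument, to the characteristic function of $g$ on $X$. Its modulus is at most $1$, so its expectation converges too. Lévy's continuity theorem proves Theorem 2. ∎

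**Step 4: Bounding $\operatorname{KL}(Q^*,P)$.** By Jensen's inequality, the linear growth of $\phi$, and (1), at any fixed input

$$
\mathbb E_P\|h_\ell\|_2^4\le\mathbb E_P\,\phi(z_{\ell,1})^4\le C_\phi\Big(1+3\,\mathbb E_P\big[(1+\|h_{\ell-1}\|_2^2)^2\big]\Big),
$$

where $C_\phi$ depends only on $\phi$. By induction,

$$
\mathbb E_P\|h_L(x)\|_2^4\ \text{ is bounded.} \tag{7}
$$

Thus $\mathbb E_P\|f(x)\|_2^2\le D_{\rm o}(1+\mathbb E_P\|h_L(x)\|_2^2)$ is bounded. Finally, $\operatorname{ELBO}(Q^*)\ge\operatorname{ELBO}(P)$ and (3) give

$$
\operatorname{KL}(Q^*,P)\le C\sum_n\big(2+\mathbb E_P\|f(x_n)\|_2^2\big),
$$

which proves Lemma 3. ∎

## 5 OUTPUT BIAS AND NON-ODD ACTIVATIONS

As in the general theorem of Coker et al. (2022, Appendix G), take $D_{\rm o}=1$, a Gaussian likelihood with variance $\sigma^2$, and a network with an output bias. By Theorem 2, the data can affect the limit only through three numbers: $t_M$ and the mean and variance of that bias. It remains to optimize them.

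**Theorem 5** (*Limit for every Lipschitz activation*)**.** Let $v_*=\sigma^2/(\sigma^2+N)$, and let $(t_*,m_*)$ be the unique minimizer of

$$
\frac1{\sigma^2}\sum_n\big(y_n-t\lambda(x_n)-m\big)^2+t^2+m^2. \tag{8}
$$

Then $f\Rightarrow g+t_*\lambda+b_*$ under $Q^*$, where $b_*\sim\mathcal N(m_*,v_*)$ is independent of $g$.

**Corollary 6** (*Reversion to the prior, full version*; Coker et al., 2022)**.** Suppose that $\phi-\alpha$ is odd, and let $\bar y$ be the average of the $y_n$. Under $Q^*$, $f$ converges in finite-dimensional distributions to $g$ plus an independent random constant with law

$$
\mathcal N\left(\frac{1+\alpha^2}{1+\alpha^2+\sigma^2/N}\,\bar y,\ \frac{\sigma^2}{\sigma^2+N}\right).
$$

We prove the theorem by matching a lower and an upper bound on the objective, in the usual manner of $\Gamma$-convergence.

*Proof of Theorem 5.* The distribution $Q^*$ minimizes

$$
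F(Q)=\frac1{\sigma^2}\sum_n\mathbb E_Q\big[(y_n-f(x_n))^2\big]+2\operatorname{KL}(Q,P).
$$

We compare $F$ with

$$
J(t,m,v)=\frac1{\sigma^2}\sum_n\Big[\big(y_n-t\lambda(x_n)-m\big)^2+k_L(x_n,x_n)+v\Big]+t^2+m^2+r(v).
$$

This function is strictly convex on $\mathbb R^2\times(0,\infty)$, and its minimizer is $(t_*,m_*,v_*)$.

*Lower bound.* Let $\mathcal N(m_M,v_M)$ be the law of the output bias under $Q^*$. By (2) and Cauchy–Schwarz,

$$
t_M^2+m_M^2+r(v_M)\le2\operatorname{KL}(Q^*,P). \tag{9}
$$

By Lemma 3, the triples $(t_M,m_M,v_M)$ therefore lie in a compact subset of $\mathbb R^2\times(0,\infty)$. Take any subsequence along which they converge, say to $(t,m,v)$. Since the bias is independent of $\tilde f$, Theorem 2 gives $f\Rightarrow g+t\lambda+b$ along it, with $b\sim\mathcal N(m,v)$ independent of $g$. Fatou's lemma for convergence in distribution and (9) then give, along this subsequence,

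$$
\liminf F(Q^*)\ge J(t,m,v).
$$

*Upper bound.* Let $R$ agree with the prior, except that every output weight has mean $t_*/\sqrt M$ and the output bias has law $\mathcal N(m_*,v_*)$. Then $2\operatorname{KL}(R,P)=t_*^2+m_*^2+r(v_*)$, so Theorem 2 gives $f\Rightarrow g+t_*\lambda+b_*$ under $R$.

Under $R$ and given the hidden layers, $f(x)$ is Gaussian with variance $\|h_L(x)\|_2^2+v_*$ and mean of size at most $|t_*|\,\|h_L(x)\|_2+|m_*|$. By (7), its fourth moment is bounded. The squared errors are thus uniformly integrable, and

$$
F(R)\to J(t_*,m_*,v_*).
$$

*Conclusion.* Since $F(Q^*)\le F(R)$, every subsequential limit $(t,m,v)$ minimizes $J$. Hence $(t_M,m_M,v_M)\to(t_*,m_*,v_*)$, and the convergence of $f$ found above holds along the whole sequence. ∎

*Proof of Corollary 6.* Here $\lambda\equiv\alpha$. Put $c=\alpha t+m$ and $\tau=\sigma^2/N$. For fixed $c$, the least value of $t^2+m^2$ is $c^2/(1+\alpha^2)$. Up to a constant, (8) therefore reduces to $(\bar y-c)^2/\tau+c^2/(1+\alpha^2)$. This is minimized at $c=(1+\alpha^2)\bar y/(1+\alpha^2+\tau)$. ∎

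Coker et al. write the coefficient of $\bar y$ as $\beta+(1-\beta)/(1+\alpha^2+\tau)$, with $\beta=\alpha^2/(\alpha^2+\tau)$. Their expression and ours both equal $1-\tau/(1+\alpha^2+\tau)$.

## 6 DISCUSSION

**What Does the New Proof Avoid?** The original proof bounds the predictive mean and second moment by several recursions through the layers under $Q$ (Coker et al., 2022, Appendices D and E). These need operator norm bounds for random matrices and separate estimates of diagonal and off-diagonal covariances. The bias and offset then require an analysis of the stationarity equations in dimension $M$ (their Appendix G). Here, (6) lets us work under the prior, where neurons are conditionally i.i.d. and the variance calculation (5) suffices. The stationarity equations are replaced by the three-variable function $J$.

**Where Is the Mean-Field Assumption Used?** In the proof of Theorem 2, it appears only in Step 3, and only for the output weights. That theorem therefore allows an arbitrary joint law for the hidden parameters, provided the output weights are factorized Gaussians independent of them. Enriching the variational family in the hidden layers alone cannot prevent reversion to the prior.

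**How Much Does ReLU Help?** By Theorem 5, a non-odd activation lets the limit fit one feature $\lambda$ in addition to a constant. The kernel recursion shows that $\lambda(x)$ depends only on $\|x\|_2$. For the dataset $\{(-1,-1),(1,1)\}$, (8) thus gives $t_*=m_*=0$ for every activation. This explains why Coker et al. (2022) saw a ReLU network ignore that dataset. Their counterexample for non-odd activations has targets proportional to $\lambda$, which is the one non-constant direction that can be learned.

**Are the Finite-Width Bounds Lost?** Our proof is asymptotic, like the theorem it proves. The original proof also yields finite-width moment bounds along the way. Appendix A recovers these by a short separate argument, which nothing above depends on.

## 7 OPEN PROBLEMS

Step 2 needs a bounded divergence, so it is suited to a fixed dataset. When the dataset and the depth grow, Appendix A shows that $M\gg N^2L^5$ suffices for reversion at a fixed input. This assumes bounded data, a fixed Gaussian likelihood, no output bias, and an odd 1-Lipschitz activation. We do not know whether this width is necessary.

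**Open Problem 7.** As a function of $N$ and $L$, what is the smallest width beyond which the optimal mean-field predictive must be close to the prior predictive? What is the corresponding rate in Theorem 5 for non-odd activations?

## Appendix A: Bounds at Finite Width

We drive the prior and variational networks with the same noise. Coker et al. (2022, Appendix E.2) use this coupling for one term of the variance. Carried through to the output, it controls both moments at once.

**Proposition 8** (*Moment bounds*)**.** Let $\phi$ be odd and 1-Lipschitz, assume there is no output bias, and let $Q$ be mean-field. For an input $x$, put

$$
\delta^2=2\operatorname{KL}(Q,P),\quad \rho^2=L+\frac{\|x\|_2^2}{D_{\rm i}},\quad
\eta=\frac{L\rho\delta}{\sqrt M}\Big(1+\frac\delta{\sqrt M}\Big)^{L-1},\quad \varepsilon=(2+\delta)\eta.
$$

For each output coordinate $i$, the laws of $f_i(x)$ under $Q$ and $P$ are within 2-Wasserstein distance $\varepsilon$. Moreover,

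$$
\|\mathbb E_Qf(x)-\mathbb E_Pf(x)\|_2\le\delta\eta,\qquad
\big|\mathbb E_Q[f_i(x)^2]-\mathbb E_P[f_i(x)^2]\big|\le\varepsilon(2\rho+\varepsilon).
$$

*Proof.* For a random vector or matrix $Z$, write $\|Z\|=(\mathbb E\|Z\|_{\rm F}^2)^{1/2}$. If $Z$ and $Y$ are independent, then $\|ZY\|\le\|Z\|\,\|Y\|$. Draw parameters $\theta\sim P$ and set $\theta'=\mu+s\circ\theta\sim Q$. By (2), $\|\theta'-\theta\|\le\delta$. Primes will denote quantities computed from $\theta'$.

Since $|\phi(z)|\le|z|$, (1) gives $\|h_\ell\|^2\le1+\|h_{\ell-1}\|^2\le\rho^2$ for $1\le\ell\le L$. Let $d_\ell=h_\ell'-h_\ell$ and $\Delta_\ell=W_\ell'-W_\ell$. Then

$$
z_\ell'-z_\ell=W_\ell d_{\ell-1}+\Delta_\ell d_{\ell-1}+\big(\Delta_\ell h_{\ell-1}+b_\ell'-b_\ell\big).
$$

By independence of the layers, the first term has norm $\sqrt M\|d_{\ell-1}\|$, and the other two have norms at most $\delta\|d_{\ell-1}\|$ and $\delta\rho$. Therefore

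$$
\|d_\ell\|\le\big(1+\delta/\sqrt M\big)\|d_{\ell-1}\|+\delta\rho/\sqrt M .
$$

As $d_0=0$, it follows that $\|d_L\|\le\eta$.

By (1) and oddness, the entries of $h_L$ are conditionally i.i.d. and centered. So $\mathbb Eh_L=0$ and $\mathbb E[h_Lh_L^\top]=(\|h_L\|^2/M)I$. The first identity gives $\mathbb Ef=0$ and $\mathbb Ef'=\mathbb E[W_{L+1}']\,\mathbb E[d_L]$, which proves the bound on the mean.

For the $i$th row $w$ of $W_{L+1}$,

$$
f_i'-f_i=w\,d_L+(w'-w)\,d_L+(w'-w)\,h_L.
$$

The first two terms have norms at most $\eta$ and $\delta\eta$. By the second identity, the third has norm at most $\delta\rho/\sqrt M\le\eta$. Thus $\|f_i'-f_i\|\le\varepsilon$, which is the Wasserstein bound. Since $\|f_i\|=\|h_L\|\le\rho$, the bound on the second moment follows. ∎

Write $\bar\delta=\max(1,\delta)$. Using $1+\delta/\sqrt M\le2\bar\delta$ and $2+\delta\le3\bar\delta$, the two moment bounds are at most

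$$
c^L\,\frac{1+\|x\|_2/\sqrt{D_{\rm i}}}{\sqrt M}\,\delta^2\,\bar\delta^{\,L-1}
\qquad\text{and}\qquad
c^L\,\frac{1+\|x\|_2^2/D_{\rm i}}{\sqrt M}\,\delta\,\bar\delta^{\,2L+1}
$$

for a universal constant $c$. These are the bounds of Theorem 2 of Coker et al. (2022).

Once $M\ge L^2\delta^2$, we have $\eta\le eL\rho\delta/\sqrt M$, so the dependence on depth is polynomial. For a Gaussian likelihood, $\operatorname{ELBO}(Q^*)\ge\operatorname{ELBO}(P)$ gives

$$
2\operatorname{KL}(Q^*,P)\le\frac1{\sigma^{2}}\sum_n\Big(\|y_n\|_2^2+D_{\rm o}\big(L+\|x_n\|_2^2/D_{\rm i}\big)\Big),
$$

which is $O(NL)$ for bounded data. Hence $\varepsilon=O(NL^{5/2}/\sqrt M)\to0$ when $M\gg N^2L^5$, as stated in Section 7.
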